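\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Lock}{\mathrm{Lock}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\Hard}{\mathcal{H}}

\title{Which Scaling Laws Can Simple Data Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fortnow treats a trained model as a polynomial-size circuit that predicts the next bit, and asks for the best model of a sampleable distribution. For pseudorandom data his answer is the same at every polynomial size. We show that in general the best loss can depend on the size in almost any way, provided there are one-way functions secure against polynomial-size circuits.

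Under this assumption, for every nonincreasing curve we construct a distribution on $n$-bit strings whose best loss follows the curve from size $n^{o(1)}$ through all polynomial sizes. The match is up to a factor $n^{o(1)}$ in size, and a factor $1-o(1)$ and an additive $n^{o(1)}$ in loss. Each bit of the data comes from a nonuniform circuit of size $n^{o(1)}$. The assumption is necessary. The result extends to any monotone law in samples, training time and model size, in the range where training time is the largest of the three.

Our main tool turns any one-way function with key length $k$ into a lock of any chosen polynomial strength $T$. Circuits of size $T\cdot\poly(k)$ open it, circuits of size $T/\poly(k)$ have advantage at most $1/k$ against it, and locking takes size $\poly(k)$ with $O(\log k)$ bits of advice. None of these polynomials depends on $T$.
\end{abstract}

\section{Introduction}

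\begin{quote}
There is something fascinating about science. One gets such wholesale returns of conjecture out of such a trifling investment of fact.

\hfill -- Mark Twain~\cite{Twain}, after extrapolating the length of the Mississippi
\end{quote}

Before training a large language model, its builders train small ones, plot loss against size and extend the line~\cite{Kaplan,Hoffmann}. These scaling laws have predicted well, though some curves bend~\cite{Broken} and some abilities seem to arrive all at once~\cite{Wei}. Suppose we knew that the data came from a very simple process, and could find the best model of each size. What would that tell us about the curve?

Lance Fortnow~\cite{For26} gives us a setting for this question. A model is a circuit that outputs the probability of the next bit, and $\CE_{s,m}(D)$ is the least log loss on a distribution $D$ among models of size $s$ and precision $m$. If $D$ comes from a pseudorandom generator, he shows that no polynomial-size model noticeably beats the uniform distribution, and that any model that matches it is close to it~\cite[Corollary C.3 and Theorem 6.3]{For26}. If $D$ is computable, then $D$ is its own best model. Either way the curve goes flat and one model serves for all larger polynomial sizes. Fortnow asks for the corresponding best model of an arbitrary sampleable distribution~\cite[Section 8.1]{For26}.

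We show that this picture does not extend, and that essentially the only constraint on the curve is that it never goes up. Assume one-way functions secure against polynomial-size circuits. There is a $w=n^{o(1)}$ such that for every nonincreasing function $L$ with values in $[0,n]$, some distribution $D$ on $\{0,1\}^n$ has
\[
(1-o(1))\,L(ws)-w\;\leq\;\CE_{s,m}(D)\;\leq\;L(s/w)+w
\]
for all $m\geq\log n$ and all sizes $s$ from $w$ up to a superpolynomial bound. A nonuniform circuit of size $w$ computes each bit of a sample from a $w$-bit seed. So every model on the curve is at least as large as the process behind the data. What the smaller models lack is the computation to use that knowledge.

In Section~\ref{locksec}, we build our main tool, a lock that opens at a circuit size of our choosing. A one-way function only promises that some problem is harder than every polynomial. We need a problem that is hopeless at size $n^{6.99}$ and easy at size $n^{7.01}$, and we get one from any one-way function. The lock uses logarithmic advice, and we show that a construction as general as ours needs that much.

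In Section~\ref{lawsec}, we prove the bounds above and show that they require one-way functions. We get power laws with any exponent, and data on which every polynomial-size model loses by $\Omega(n)$ bits to a larger one. We can also choose the left-to-right and right-to-left curves separately.

In Section~\ref{jointsec}, we bring in the learning process. Under the same assumption and with the same errors, every monotone law in samples, training time and model size occurs, in the range where training time is the largest of the three.

Appendix~\ref{hideapp} proves that the lock is secure and Appendix~\ref{jointapp} proves the result on learning.

\section{Previous Work}

\subsection{How Our Results Differ from Models of Scaling}

Marcus Hutter~\cite{Hutter}, and Eric Michaud, Ziming Liu, Uzay Girit and Max Tegmark~\cite{Michaud}, derive scaling laws from a mixture of discrete facts or skills that a model picks up one at a time. We borrow their idea of building a curve out of steps. In their models the source holds more facts than the learner has stored or seen, and the curve measures how many are missing. Luc Devroye's arbitrarily slow learning rates~\cite{Devroye} also use sources of unbounded complexity. Our sources are smaller than our models, so the steps in model size must come from computational hardness.

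\subsection{How Our Locks Differ from Moderately Hard Puzzles}

Puzzles of adjustable difficulty go back to Ralph Merkle~\cite{Merkle} and to Cynthia Dwork and Moni Naor~\cite{DN}. With an ideal hash function one can simply use a key of $\log T$ bits. Constructions without ideal objects rest on repeated squaring~\cite{RSW}, randomized encodings together with a suitably hard language~\cite{BGJ}, or fine-grained conjectures~\cite{BRSV}.

A short key doesn't work for a general one-way function. Even exponential security only places the cost of finding a $\log T$-bit key somewhere between $T^\delta$ and about $T$, and the chance of success may rise slowly over that range. To our knowledge ours is the first construction from an arbitrary one-way function in which locking costs $T^{o(1)}$ and opening costs $T^{1\pm o(1)}$. It gives up things those other puzzles provide. Our opening circuit is nonuniform, our security error is inverse polynomial, and we make no claim about parallel time or about opening many locks at once.

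Most of the ingredients are classical. That one more bit of a secret halves the search for it underlies gradual release and partial key escrow~\cite{EGL,BG}. Publishing a hash of the preimage, cut at a random length, comes from Impagliazzo and Luby~\cite{IL} and H{\aa}stad, Impagliazzo, Levin and Luby~\cite{HILL}. We use a simple form of Impagliazzo's hard-core sets~\cite{Imp}, and we widen a small gap between two receivers as in Wyner's wiretap channel~\cite{Wyner} and Holenstein's work on key agreement~\cite{Hol}. What we add is that doubling the circuit size creates such a gap at every scale, so the two receivers can be circuits of nearly the same size looking at the same string.

\subsection{Other Related Work}

Next-bit pseudoentropy is due to Haitner, Reingold and Vadhan~\cite{HRV}, and its link to log loss rests on work of Vadhan and Zheng~\cite{VZ}. Noam Mazor, Andrew Morgan and Rafael Pass~\cite{MMP} equate efficient prediction with monotone compression and, from one-way functions, get a linear gap between prediction and general compression. Arnon, Bogdanov, Lou, Malavolta, Rosen and Taschin~\cite{ABL} characterize efficient sequential sampling and show that removing $k$ bits of hidden state costs at most about a factor $2^k$ in size. The cryptographic separations in these papers set polynomial against superpolynomial size. Finzi, Qiu, Jiang, Izmailov, Kolter and Wilson~\cite{Epi} suggest that separations between fixed polynomials also matter for learning, and those are the separations we construct.

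Our theorem is similar in spirit to that of Nikolai Vereshchagin and Paul Vit\'anyi~\cite{VV}, who showed that Kolmogorov's structure function, which has no bound on computation, takes every admissible shape.

\section{Preliminaries}

Logarithms are base 2. Circuits have gates of fan-in two and free constants, and size is the number of gates. A randomized circuit can be made deterministic, without lowering its average success, by fixing its coins.

\subsection{Predictors and Sources}

Following~\cite[Appendix B]{For26}, a \emph{next-bit predictor} of precision $m$ is a circuit $C$ that maps each prefix $y\in\{0,1\}^{<n}$ to a multiple of $2^{-m}$ strictly between $0$ and $1$, its probability that the next bit is $1$. Its loss at a position is $\log(1/\pi)$, where $\pi$ is the probability it gave the bit that occurred. Its loss on $D$ is the expected total over all $n$ positions, and $\CE_{s,m}(D)$ is the least loss of a predictor of precision $m$ and size at most $s$.

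We present $y$ padded with zeros, along with $|y|$ in binary. Other usual encodings differ by $O(n\log n)$ gates, which only matters for sizes below $n^{1+o(1)}$.

A distribution $D$ on $\{0,1\}^n$ is \emph{$w$-explicit} if a circuit of size at most $w$, given a seed of at most $w$ bits and a position $j$, outputs the $j$-th bit of a string that has distribution $D$ when the seed is uniform. Such a $D$ has entropy at most $w$ and a sampler of size $nw$.

\subsection{Cryptography}
\label{cryptosec}

A function $f$ on $\{0,1\}^k$ is \emph{$R$-secure} if every circuit of size at most $R$, given $f(x)$ for uniform $x$, finds a preimage with probability at most $1/R$. A \emph{one-way function} is a family of functions, computed by polynomial-size circuits, that is $k^c$-secure for every $c$ and all large $k$.

A one-way function yields a \emph{pseudorandom function}~\cite{HILL,GGM}. This is a family $F_\kappa:\{0,1\}^k\to\{0,1\}^k$ with keys $\kappa\in\{0,1\}^k$, computed by polynomial-size circuits, that polynomial-size oracle circuits distinguish from a random function with only negligible advantage when $\kappa$ is uniform.

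Whenever we assume one-way functions we fix such an $f$ and $F$. Let $R=R(k)$ be the largest integer such that $f$ is $R$-secure and oracle circuits of size $R$ have advantage at most $1/R$ against $F$. Then $R$ grows faster than every polynomial, and $R\leq 2^k$ since a circuit can guess a preimage. Set
\[
S=S(k)=R^{1/10}.
\]
So $2^{-k}\leq S^{-10}$, and every fixed polynomial in $k$ is eventually below every fixed positive power of $S$. We only use $k$ for which $k+1$ is a power of two, and ``large $k$'' always refers to these.

We need the list-decoding theorem of Goldreich and Levin. Write $\langle x,\rho\rangle$ for the inner product modulo 2.

\begin{theorem}[\cite{GL}]
\label{glthm}
For every $k$ and $\delta\in(0,1/2]$ there is a randomized oracle circuit of size $\poly(k/\delta)$ with the following property. If $x\in\{0,1\}^k$ and $g:\{0,1\}^k\to\{0,1\}$ satisfy $\Pr_\rho[g(\rho)=\langle x,\rho\rangle]\geq 1/2+\delta$, then with oracle $g$ it outputs a list containing $x$ with probability at least $1/2$.
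\end{theorem}

\section{Locks of Any Strength}
\label{locksec}

\begin{theorem}
\label{lockthm}
Assume one-way functions exist. There is a polynomial $q$ such that for all large $k$ and all $1\leq T\leq S$ there are a randomized circuit $\Lock_T$, with at most $q(k)$ gates, coins and outputs, and a circuit $\Open_T$ of size at most $Tq(k)$, such that for all $z,z'\in\{0,1\}^k$:
\begin{enumerate}
\item $\Pr[\Open_T(\Lock_T(z))\neq z]\leq S^{-3}$.
\item If $1/S\leq\epsilon\leq 1$ and $1\leq s\leq T/q(k/\epsilon)$, then no circuit of size $s$ distinguishes $\Lock_T(z)$ from $\Lock_T(z')$ with advantage greater than $\epsilon$.
\end{enumerate}
The circuit $\Lock_T$ depends on $T$ only through one positive integer $r\leq k^4$.
\end{theorem}

We first define puzzles on which a larger circuit always does slightly better than a smaller one. Then we turn that slight edge into all or nothing.

\subsection{Puzzles with Hints}

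Identify $\{0,1\}^k$ with the field of $2^k$ elements. Choose $x$ and $a$ uniformly from the field and a level $i$ uniformly from $\{0,\dots,k\}$. The \emph{puzzle} is
\[
Z=\big(f(x),\,a,\,i,\,(ax)_{\leq i}\big),
\]
where the hint $(ax)_{\leq i}$ is the first $i$ bits of the product. A \emph{solution} is any $x'$ with $f(x')=f(x)$ and $(ax')_{\leq i}=(ax)_{\leq i}$, and we call $x$ the \emph{planted} solution. For $x'\neq x$, the two hints agree with probability exactly $2^{-i}$ over $a$.

Let $p(T)$ be the largest probability with which a circuit of size at most $T$ solves a random puzzle. Fix a polynomial $q_0(k)$ that covers the cost of a few field operations, solution checks and selections among candidates.

\begin{lemma}
\label{growlem}
For large $k$ and all $1\leq T\leq S$, we have $p(2T+q_0(k))\geq p(T)+1/(2k)$.
\end{lemma}

\begin{proof}
Let $A$ achieve $p(T)$ and let $\sigma_i$ be its success probability at level $i$. Level $0$ has no hint, so $\sigma_0\leq 1/R$.

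Define $A'$ as follows. At a level $i<k$ it extends the hint by $0$ and by $1$, runs $A$ on both as puzzles of level $i+1$, and outputs an answer that solves its own puzzle if either does. One of the two is the true level $i+1$ puzzle for $x$ and $a$, and any solution to that one also works at level $i$. So $A'$ succeeds with probability at least $\sigma_{i+1}$. At level $k$ it divides the hint by $a$, which succeeds if $a\neq0$. The circuit $A'$ has size at most $2T+q_0(k)$ and its success probability is at least
\[
\frac{\sigma_1+\dots+\sigma_k+1-2^{-k}}{k+1}\;\geq\;p(T)+\frac{1-2^{-k}-1/R}{k+1}\;\geq\;p(T)+\frac1{2k}.\qedhere
\]
\end{proof}

The lock will need the planted solution, and since $f$ need not be one-to-one there may be many others. The next lemma says that nobody finds them. A hint long enough to help is also long enough to rule them out.

\begin{lemma}
\label{plantlem}
A circuit of size at most $R$ outputs a solution other than the planted one with probability at most $3R^{-1/3}$.
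\end{lemma}

\begin{proof}
Fix the level $i$. Let $\Lambda=R^{1/3}$, $y=f(x)$ and $d(y)=|f^{-1}(y)|$. If $2^i\geq\Lambda d(y)$, a union bound shows that a second solution exists with probability at most $d(y)2^{-i}\leq1/\Lambda$.

Now suppose $2^i<\Lambda d(y)$, and let $P_y$ be the distribution of $(a,(ax)_{\leq i})$ given $y$. Its collision probability is
\[
\sum_{a,v}P_y(a,v)^2\leq 2^{-k}\left(\frac1{d(y)}+2^{-i}\right)\leq(\Lambda+1)2^{-k-i}.
\]
Let $E_y$ be the set of $(a,v)\in\{0,1\}^{k}\times\{0,1\}^i$ for which the circuit, on input $(y,a,i,v)$, outputs a preimage of $y$. Let $e_y=|E_y|2^{-k-i}$. By Cauchy--Schwarz, $P_y(E_y)\leq\sqrt{(\Lambda+1)e_y}$. Running the circuit with uniform $a$ and $v$ inverts $f$ with probability $\Ex[e_y]$, so $\Ex[e_y]\leq1/R$. By Jensen's inequality, the probability that this case occurs and the circuit outputs any solution is at most $\sqrt{(\Lambda+1)/R}\leq2R^{-1/3}$. Add the two cases.
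\end{proof}

\subsection{The Lock}
\label{constructsec}

Fix $T$ and let
\[
p=p(T),\qquad M=k^4,\qquad\Delta=\frac{M}{16k},\qquad r=\lceil(1-p)M-4\Delta\rceil.
\]
Lemma~\ref{growlem} gives $p\leq1-1/(2k)$, so $(1-p)M\geq8\Delta$ and $0<r\leq M$. To compute $\Lock_T(z)$:
\begin{enumerate}
\item Draw independent puzzles $Z_1,\dots,Z_M$ with planted solutions $x_1,\dots,x_M$.
\item Draw uniform $\rho_1,\dots,\rho_M\in\{0,1\}^k$, and define $b\in\{0,1\}^M$ by $b_j=\langle x_j,\rho_j\rangle$.
\item Draw a uniform binary matrix $W$ with $r+k$ rows and $M$ columns.
\item Output all the pairs $(Z_j,\rho_j)$, the matrix $W$, and the vector $Wb\oplus(0^r,z)$.
\end{enumerate}
The lock publishes $r$ linear equations in $b$ and uses $k$ more to mask $z$. A circuit that leaves somewhat fewer than $r$ puzzles unsolved can fill in the rest of $b$. One that leaves somewhat more learns nothing about the mask.

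We use two standard facts. By Hoeffding's inequality, a sum of $M$ independent indicators exceeds its mean by more than $\Delta$ with probability at most $e^{-2\Delta^2/M}=e^{-k^2/128}\leq2^{-k}$ for large $k$, and likewise for falling short. Also, $e$ independent uniform vectors in $\{0,1\}^d$ are linearly dependent with probability at most $2^{e-d}$.

\begin{proof}[Proof of Theorem~\ref{lockthm}, part 1]
The circuit $\Open_T$ runs the solver $A'$ of Lemma~\ref{growlem} on each puzzle and checks the answer. For each solved puzzle it computes $b_j$ from the solution it found. It gets the other $b_j$ from the first $r$ equations by Gaussian elimination, and then unmasks $z$. Its size is $2MT+\poly(k)$.

By Lemma~\ref{plantlem}, all the solutions found are the planted ones except with probability $3MR^{-1/3}$. The expected number of unsolved puzzles is at most $(1-p)M-8\Delta$. So except with probability $2^{-k}$ there are at most $(1-p)M-7\Delta\leq r-3\Delta\leq r-k$ of them. Since $W$ is independent of the puzzles, their columns in the first $r$ rows are then linearly independent except with probability $2^{-k}$. If all three events hold, the output is $z$. The total error is at most $3k^4S^{-10/3}+2S^{-10}\leq S^{-3}$.
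\end{proof}

We prove part 2 in Appendix~\ref{hideapp}.

\subsection{Advice}

The integer $r$ takes about $4\log k$ bits and records how hard $f$ really is at size $T$. Can we do without it? Call a set of Boolean functions a \emph{basis} if it includes the ordinary gates, and count each of its members as one gate. The proof of Theorem~\ref{lockthm} uses only the security of $f$ and never looks inside a gate. So it holds over every basis for which $f$ stays secure, with the same $k^4$ candidate locks. Any construction with this feature needs many candidates.

\begin{proposition}
\label{adviceprop}
Let $f$ be $R_0$-secure against ordinary circuits, let $T\geq2$, and let $\mathcal L$ be a set of pairs of distributions. Suppose that over every basis for which $f$ is $\sqrt{R_0}$-secure, some pair in $\mathcal L$ is distinguished with advantage greater than $1/2$ by a circuit of size $T$ but not by any single gate. Then $|\mathcal L|>\log R_0/(2\log T)$.
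\end{proposition}

\begin{proof}
We build bases $\mathcal B_0\subseteq\mathcal B_1\subseteq\cdots$ such that each gate of $\mathcal B_j$ has an ordinary circuit of size at most $T^j$, and at least $j$ pairs are distinguished by single gates of $\mathcal B_j$. Let $\mathcal B_0$ be the ordinary gates. If $T^j\leq\sqrt{R_0}$ then $f$ is $\sqrt{R_0}$-secure over $\mathcal B_j$. The hypothesis then gives a new pair and a circuit of size $T$ over $\mathcal B_j$ that distinguishes it. Add that circuit as a gate to get $\mathcal B_{j+1}$. This step works for every integer $0\leq j\leq\log R_0/(2\log T)$.
\end{proof}

Our locks of $0^k$ and $1^k$ meet the hypothesis with $T=\poly(k)$. For such $T$ and $R_0=2^{\Omega(k)}$, the proposition requires $(1-o(1))\log k$ bits of advice. So among constructions that work over every basis, our advice length is optimal up to a constant factor.

\section{Arbitrary Scaling Laws}
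\label{lawsec}

We can now state our main theorem.

\begin{theorem}
\label{mainthm}
Assume one-way functions exist. There is a polynomial $w=w(k)$ such that the following holds for all large $k$ and all integers $n$ with $w\leq n\leq S$. For every nonincreasing $L:[1,\infty)\to[0,n]$ there is a $w$-explicit distribution $D$ on $\{0,1\}^n$ such that for all $w\leq s\leq S$ and all $m\geq\log n$,
\[
\left(1-\frac1k\right)L(ws)-w\;\leq\;\CE_{s,m}(D)\;\leq\;L(s/w)+w.
\]
\end{theorem}

A sample will have a \emph{header} of fixed length $h\leq\poly(k)$ followed by a \emph{body}. The $j$-th bit of the body is the first bit of $F_\kappa(j)$, where $\kappa$ is a fresh uniform key that the header holds under lock. We need one lemma for predictors that can get the key and one for those that can't.

\begin{lemma}
\label{keylem}
Let $k$ be large and $2\leq n\leq S$. Suppose a circuit reads the header, and possibly other inputs, and either outputs a key or gives up. If it gives up with probability at most $\gamma$ and outputs a key other than $\kappa$ with probability at most $3S^{-3}$, then adding $\poly(k)$ gates gives a predictor with loss at most $h+\gamma n+3$, at any precision $m\geq\log n$.
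\end{lemma}

\begin{proof}
Let $m_0=\lceil\log n\rceil$. Predict $1/2$ in the header, and also in the body if the circuit gives up. Otherwise use the key to compute the next bit and give that bit probability $1-2^{-m_0}$. The header costs $h$ and giving up costs at most $\gamma n$. The right key costs at most $n\log\frac1{1-1/n}\leq2$ in all. A wrong key contributes at most $3S^{-3}nm_0\leq1$.
\end{proof}

The \emph{guess} of a predictor $C$ on a prefix $y$ is a random bit that is $1$ with probability $C(y)$ rounded down to a multiple of $2^{-k}$. Computing it takes $O(k)$ more gates, whatever the precision of $C$.

\begin{lemma}
\label{guesslem}
Let $k$ be large. Under any distribution of a prefix and its next bit, if the guess of $C$ is correct with probability at most $1/2+1/(4k)$, then the expected loss of $C$ on that bit is at least $1-1/k$.
\end{lemma}

\begin{proof}
Let $\pi$ be the probability $C$ gives the correct bit, so $\Ex[\pi]\leq1/2+1/(4k)+2^{-k}$. Since $\ln(2\pi)\leq2\pi-1$, we have $\log(1/\pi)\geq1-(2\pi-1)/\ln2$. Take expectations and use $2/\ln2<3$.
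\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Let $K=\lfloor\log S\rfloor<k$. To draw a sample, choose $\kappa$ and choose $u$ uniformly among the multiples of $2^{-k}$ in $[0,1)$. For every $v\in[0,n]$,
\begin{equation}
\label{ueq}
v/n\;\leq\;\Pr[un<v]\;\leq\;v/n+2^{-k}.
\end{equation}
Call $\ell\in\{0,\dots,K\}$ \emph{active} if $L(2^\ell)\leq un$. The header has a slot of fixed length for each $\ell$, with a flag bit saying whether $\ell$ is active. An active slot holds $\Lock_{2^\ell}(\kappa)$, computed with fresh coins, and the other slots are blank. The body fills the remaining $n-h$ positions.

Deciding whether $\ell$ is active compares $u$ with a hardwired number, so $D$ is $\poly(k)$-explicit. We take $w\geq4q(k^6)$, and large enough to absorb the finitely many other polynomials in this proof. None of them depends on $w$, $n$ or $L$.

\medskip\noindent\textbf{Upper bound.}
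Let $2^\ell$ be the least power of two that is at least $s/w$. Then $2^\ell<2s/w$, so $\ell\leq K$. Apply $\Open_{2^\ell}$ to slot $\ell$ if it is active, and give up otherwise. By~\eqref{ueq} and the monotonicity of $L$, we give up with probability at most $L(s/w)/n+2^{-k}$. Lemma~\ref{keylem} gives a predictor of size at most $2sq(k)/w+\poly(k)\leq s$ and loss at most $h+L(s/w)+4\leq L(s/w)+w$.

\medskip\noindent\textbf{Lower bound.}
Let $C$ have size at most $s$. Fix a position in the body and a value of $u$ with $un<L(ws)$. Every active $\ell$ has $L(2^\ell)<L(ws)$, and so $2^\ell>ws$. We bound the probability that the guess of $C$ at this position is correct.

Replace the active locks, one at a time, by locks of $0^k$. For each replacement, fix $\kappa$ and all randomness other than the coins of that lock. Whether the guess is correct is then computed from the lock by a circuit of size $s+O(k)\leq2s\leq2^\ell/q(k^6)$. By Theorem~\ref{lockthm} with $\epsilon=k^{-5}$, the probability changes by at most $k^{-5}$.

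The header is now independent of $\kappa$. The whole experiment is an oracle circuit of size $O(s+n)+\poly(k)\leq R$ with oracle $F_\kappa$, so replacing $F_\kappa$ by a random function changes the probability by at most $1/R$. After that the guess is correct with probability exactly $1/2$. So originally it was correct with probability at most $1/2+k^{-4}+1/R\leq1/2+1/(4k)$.

By Lemma~\ref{guesslem}, for each such $u$ every position in the body costs at least $1-1/k$. Losses are nonnegative, so by~\eqref{ueq} the total is at least
\[
\frac{L(ws)}{n}\,(n-h)\left(1-\frac1k\right)\geq\left(1-\frac1k\right)L(ws)-w.\qedhere
\]
\end{proof}

To get the form in the introduction, choose $k$ as a function of $n$. For each positive integer $j$ pick $k_j\geq j$ such that $S(k)\geq k^{j^2}$ for all $k\geq k_j$. Let $j(n)$ be the largest $j$ with $n^{1/j}\geq k_j$, and let $k$ be the least allowed key length that is at least $n^{1/j(n)}$. Since $j(n)\to\infty$,
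\begin{equation}
\label{parameq}
k\to\infty,\qquad w=n^{o(1)},\qquad S\geq n^{j(n)}=n^{\omega(1)}.
\end{equation}
Under the stronger assumption $R(k)\geq2^{k^{\Omega(1)}}$, we can instead make $w$ polylogarithmic in $n$ with $S\geq n^{\log n}$.

If we measure size by its exponent and loss per bit, the error terms vanish and we get an equivalence.

\begin{corollary}
\label{equivcor}
Say that $\lambda:(0,\infty)\to[0,1]$ \emph{occurs} if there is an $n^{o(1)}$-explicit family $D_n$ such that $\CE_{n^c,m}(D_n)/n\to\lambda(c)$, uniformly in $m\geq\log n$, at every $c$ where $\lambda$ is continuous. The following are equivalent.
\begin{enumerate}
\item One-way functions exist, in the nonuniform sense of Section~\ref{cryptosec}.
\item Every nonincreasing $\lambda$ occurs.
\item For every positive integer $d$, the function that is $1$ up to $d$ and $0$ afterwards occurs.
\end{enumerate}
\end{corollary}

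\begin{proof}
For (1) $\Rightarrow$ (2), apply Theorem~\ref{mainthm} with the parameters~\eqref{parameq}, $L(1)=n$ and $L(s)=n\lambda(\log s/\log n)$ for $s>1$. At $s=n^c$ both $L(ws)$ and $L(s/w)$ have the form $n\lambda(c\pm o(1))$. Statement (3) is a special case of (2).

Assume (3). For each positive integer $c$, the family for $d=c+1$ is $\sqrt n$-explicit and has $\CE_{n^c,m}\geq n/2$ once $n$ is at least some $n_c$. This holds for all $m$, since lower precision cannot help. Take the $n_c$ increasing and use the $c$-th family for $n_c\leq n<n_{c+1}$. We get a polynomial-size sampler with a seed of $\sqrt n$ bits on which every polynomial-size predictor eventually has loss at least $n/2$.

By~\cite[Corollary C.7]{For26}, which builds on~\cite{VZ}, a lower bound on the loss of all polynomial-size predictors is also a lower bound on next-bit pseudoentropy. A polynomial-size sampler whose next-bit pseudoentropy exceeds its seed length by at least one bit yields a pseudorandom generator~\cite{HRV}, and so a one-way function.
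\end{proof}

Here are some examples, assuming one-way functions.
\begin{itemize}
\item With $\lambda(c)=1/(1+c)$, every polynomial-size family of predictors loses by $\Omega(n)$ bits to another. So the best model that Fortnow asks about need not exist, even to within $o(n)$ bits. His Corollary C.7 still describes the bounds that hold for all polynomial sizes at once, but it does not give a loss that some model attains.
\item With $L(s)=ns^{-\alpha}$, for any constants $\alpha,\delta>0$, the best loss is $n^{1\pm o(1)}s^{-\alpha}$ for $w\leq s\leq n^{1/\alpha-\delta}$.
\item Two sources can have the same $\lambda$ up to size $n^{100}$, after which one drops to zero and the other stays flat.
\end{itemize}

Fortnow also shows that the order of the data can change the best loss~\cite[Proposition C.8]{For26}. In fact the curve in one direction says nothing about the curve in the other.

\begin{corollary}
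\label{ordercor}
In the setting of Theorem~\ref{mainthm}, with a larger polynomial $w$, for any two nonincreasing $L_1,L_2:[1,\infty)\to[0,n]$ there is a $w$-explicit $D$ that obeys the bounds for $L_1$ and whose reversal obeys the bounds for $L_2$.
\end{corollary}

\begin{proof}
Build a header for each $L_i$, with the same $\kappa$ and otherwise independent randomness. Output the first header, the body, and the second header reversed. In either direction the far header comes after the body. So it plays no part in the lower bound and adds only its length to the upper bound. Neither argument depends on the order of the bits of the body.
\end{proof}

\section{Data and Training Time}
\label{jointsec}

So far the model has known the distribution. Empirical laws also track how much data a model sees and how long it trains, so let's give it something to learn.

A \emph{learning problem} is a random parameter $\theta$ together with a distribution $D_\theta$ on $\{0,1\}^n$ for each $\theta$. It is $w$-explicit if one circuit of size $w$ computes any given bit of a sample from a seed for $\theta$ and a seed for the sample, with $w$ seed bits in all.

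An \emph{$(N,t,s)$-learner} is a pair of circuits. The trainer has size at most $t$ and maps $N$ independent samples of $D_\theta$ to a string of weights. The model has size at most $s$, takes the weights as extra input, and is a next-bit predictor for every setting of them. Both circuits may depend on the problem but not on $\theta$. Let $\CE(N,t,s)$ be the infimum, over these learners, of the expected loss on a fresh sample of $D_\theta$. The expectation includes $\theta$ and the training samples.

\begin{theorem}
\label{jointthm}
Assume one-way functions exist. There is a polynomial $w=w(k)$ such that the following holds for all large $k$ and all integers $n$ with $w\leq n\leq S$. For every $L:[1,\infty)^3\to[0,n]$ that is nonincreasing in each argument, there is a $w$-explicit learning problem such that whenever $w\leq N\leq t\leq S$ and $w\leq s\leq t$,
\[
\left(1-\frac1k\right)L(wN,wt,ws)-w\;\leq\;\CE(N,t,s)\;\leq\;L(N/w,t/w,s/w)+w.
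\]
\end{theorem}

Each resource gets its own obstacle. A key that rarely appears costs samples. A lock that is the same in every sample costs training time, since the trainer can open it once and store the contents in the weights. A fresh lock costs model size. We give the proof in Appendix~\ref{jointapp}.

The law need not be a sum or product of one term for each resource. The loss could collapse when $Ns^2$ reaches $n^{10}$, for instance, or more data could substitute for size at one scale and be useless at the next.

\section{Conclusions}

In Fortnow's account, a bounded model keeps the structure it can predict and treats the rest as chance. For a pseudorandom generator, all polynomial-size models divide the data in the same way. We have shown that, under the same assumption that gives us those generators, the division can move with the size of the model on any schedule we like, up to subpolynomial factors.

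Our distributions are artificial, and we don't suggest that text looks like them. They show what an explanation of scaling laws has to use. If one-way functions exist, then a short description, a fast sampler and perfect training together do not force a power law, a smooth curve or diminishing returns. The regularity seen in practice must come from something further about the data or about how we train.

\section{Future Work}

\subsection{Uniform sources}

Our samplers need advice to set their locks. Proposition~\ref{adviceprop} limits only those constructions that work over every basis. Is there a natural assumption under which a uniform sampler achieves every computable curve?

\subsection{Sharper locks}

A small circuit can't open our lock, but it can tell a lock from a random string. Does every one-way function give a generator that is pseudorandom at size $T^{1-o(1)}$ and broken at size $T^{1+o(1)}$, while costing only $T^{o(1)}$ to compute? We would also like negligible advantage below the threshold, which would remove the factor $1-1/k$ from Theorem~\ref{mainthm}.

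\section*{AI Methodology Statement}

Claude (Anthropic), an AI model, developed the results and wrote this paper. The proofs have not been refereed or formally verified.

\appendix

\section{Security of the Lock}
\label{hideapp}

We keep the notation of Section~\ref{constructsec}. Because solutions can be checked, a greedy argument gives a set of puzzles that is hard for all small circuits at once.

\begin{lemma}
\label{hardlem}
Let $0<\eta<1$ and $(s'+q_0(k))/\eta\leq T$. There is a set $\Hard$ of puzzles with $\Pr[Z\in\Hard]\geq1-p(T)$ such that every circuit $B$ of size at most $s'$ has $\Pr[Z\in\Hard\text{ and }B\text{ solves }Z]\leq\eta$.
\end{lemma}

\begin{proof}
Start with $\Hard$ the set of all puzzles. While some $B$ violates the bound, remove from $\Hard$ the puzzles that $B$ solves. Each round removes probability more than $\eta$, so there are fewer than $1/\eta$ rounds. A circuit that runs all the chosen $B$ and selects a valid answer has size at most $(s'+q_0(k))/\eta\leq T$ and solves every removed puzzle. So the removed puzzles have probability at most $p(T)$.
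\end{proof}

\begin{proof}[Proof of Theorem~\ref{lockthm}, part 2]
Let $\delta=\epsilon/(3M)$, $\eta=\delta/2$ and $s'=s\,q_1(k/\epsilon)$, where $q_1$ is a fixed polynomial that bounds the overhead of the reduction below. Choose $q$ so that $(s'+q_0(k))/\eta\leq s\,q(k/\epsilon)$, which is at most $T$ by hypothesis. Let $\Hard$ be the set from Lemma~\ref{hardlem}.

Define the \emph{ideal lock} of $z$ like the real one, except that $b_j$ is a fresh uniform bit whenever $Z_j\in\Hard$. We never need to sample it efficiently.

\medskip\noindent\textbf{The ideal lock hides $z$.}
Let $J=\{j:Z_j\in\Hard\}$. Except with probability $2^{-k}$,
\[
|J|\geq(1-p)M-\Delta\geq r+3\Delta-1\geq r+2k.
\]
In that case the $r+k$ rows of $W$, restricted to the columns in $J$, are linearly independent except with probability $2^{-k}$. When they are independent, $Wb$ is uniform given $W$ and all the $Z_j$, $x_j$ and $\rho_j$. So the ideal locks of $z$ and $z'$ have statistical distance at most $2\cdot2^{-k}\leq\epsilon/3$.

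\medskip\noindent\textbf{The real lock looks ideal.}
Suppose a circuit of size $s$ distinguishes the real and ideal locks of some message with advantage greater than $\epsilon/3$. Switch the bits $b_j$ from real to ideal one at a time. Some switch changes the acceptance probability by more than $\delta$. By averaging, we can fix $W$ and the puzzles, vectors and bits at all other indices so that this remains true. Negating the output if needed, we get a circuit $A$ of size $s+\poly(k)$ with
\[
\Ex\big[A(Z,\rho,\beta)-A(Z,\rho,\beta')\big]>\delta.
\]
Here $\beta=\langle x,\rho\rangle$, and $\beta'$ is uniform if $Z\in\Hard$ and equals $\beta$ otherwise. Writing $1_\Hard$ for the indicator of $Z\in\Hard$, this says
\[
\Ex\Big[1_{\Hard}\cdot\tfrac12\big(A(Z,\rho,\beta)-A(Z,\rho,1-\beta)\big)\Big]>\delta.
\]

Let $g(Z,\rho)$ choose a uniform bit $e$, and output $e$ if $A(Z,\rho,e)=1$ and $1-e$ otherwise. It outputs $\beta$ with probability $\frac12+\frac12(A(Z,\rho,\beta)-A(Z,\rho,1-\beta))$. Fix the better value of $e$ and let
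\[
\tau(x,Z)=\Pr_\rho[g(Z,\rho)=\langle x,\rho\rangle]-\tfrac12.
\]
Then $\Ex[1_\Hard\cdot\tau]>\delta$. Since $\tau\leq1/2$, we also have $\Ex[1_\Hard\cdot\tau]\leq\delta/2+\frac12\Pr[Z\in\Hard\text{ and }\tau\geq\delta/2]$. So this last probability is greater than $\delta$.

Now, given $Z$, run the circuit of Theorem~\ref{glthm} with parameter $\delta/2$ and oracle $g(Z,\cdot)$, and output a member of the list that solves $Z$ if there is one. Whenever $\tau\geq\delta/2$ this succeeds with probability at least $1/2$. Fixing its coins gives a circuit $B$ with $\Pr[Z\in\Hard\text{ and }B\text{ solves }Z]>\delta/2=\eta$. Its size is $(s+\poly(k))\cdot\poly(k/\delta)$, which is at most $s\,q_1(k/\epsilon)$ for a polynomial $q_1$ that depends only on $f$. This contradicts Lemma~\ref{hardlem}.

Going from the real lock of $z$, through the two ideal locks, to the real lock of $z'$ costs at most $\epsilon/3$ three times.
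\end{proof}

\section{Proof of Theorem~\ref{jointthm}}
\label{jointapp}

\subsection{The Learning Problem}

Let $K=\lfloor\log S\rfloor$. The parameter $\theta$ consists of independent uniform keys $\alpha_0,\dots,\alpha_K$ and $\beta_0,\dots,\beta_K$ in $\{0,1\}^k$, along with locks $V_b=\Lock_{2^b}(\beta_b)$ for $0\leq b\leq K$.

To draw a sample of $D_\theta$, choose $\kappa$ and $u$ as in Theorem~\ref{mainthm}, and a uniform string $\nu$ of $\lceil k/2\rceil$ bits. Call a triple $g=(a,b,c)\in\{0,\dots,K\}^3$ \emph{active} if $L(2^a,2^b,2^c)\leq un$. For large $k$ we can encode $(\nu,g)$ in $k$ bits. The header contains the following, in flagged slots of fixed length.
\begin{enumerate}
\item The string $\nu$ and the locks $V_0,\dots,V_K$.
\item For each $a$, a slot that independently shows $\alpha_a$ with probability $2^{-a}$ and is otherwise blank.
\item For each $g=(a,b,c)$, a slot that is blank if $g$ is not active, and otherwise holds a fresh lock
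\[
\Lock_{2^c}\big(\kappa\oplus F_{\alpha_a}(\nu,g)\oplus F_{\beta_b}(\nu,g)\big).
\]
\end{enumerate}
The body comes from $F_\kappa$ as before. The problem is $\poly(k)$-explicit and the header has length $h\leq\poly(k)$. Again we take $w$ to be a large enough polynomial, at least $k^2$ and at least $4q(k^6)$.

\subsection{The Upper Bound}

Let $2^a$, $2^b$ and $2^c$ be the least powers of two that are at least $N/w$, $t/w$ and $s/w$. All three exponents are at most $K$. Let $g=(a,b,c)$.

The trainer looks for $\alpha_a$ in the first $k2^a\leq N$ samples, and misses it with probability at most $e^{-k}\leq S^{-3}$. It also applies $\Open_{2^b}$ to $V_b$. It outputs the two resulting keys as the weights. Since $N\leq t$, its size is $(2^a+2^b)\cdot\poly(k)\leq(4t/w)\cdot\poly(k)\leq t$.

The model gives up if $g$ is not active. Otherwise it opens slot $g$ and uses the weights to remove both masks. It gets a wrong key with probability at most $3S^{-3}$, and by~\eqref{ueq} it gives up with probability at most $L(N/w,t/w,s/w)/n+2^{-k}$. By Lemma~\ref{keylem} we get a model of size $2^cq(k)+\poly(k)\leq s$ with loss at most $L(N/w,t/w,s/w)+w$.

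\subsection{The Lower Bound}

Fix an $(N,t,s)$-learner and a position in the body of the fresh sample, which we call the test sample. Fix a value of $u$ for the test sample with $un<L(wN,wt,ws)$. Call $\alpha_a$ \emph{rare} if $2^a>wN$, and call $\beta_b$ \emph{buried} if $2^b>wt$. By monotonicity, for every triple $(a,b,c)$ that is active in the test sample,
\begin{equation}
\label{threeeq}
\alpha_a\text{ is rare,}\quad\text{or}\quad\beta_b\text{ is buried,}\quad\text{or}\quad2^c>ws.
\end{equation}

Consider the experiment that draws $\theta$ and all $N+1$ samples, trains the model, and checks its guess at the fixed position. We change the experiment in six steps and bound how much each changes the probability of a correct guess. Let $\epsilon=k^{-5}$.

\begin{enumerate}
\item Blank the slots for rare keys in all samples. This makes a difference with probability at most $(N+1)\sum_{2^a>wN}2^{-a}\leq4/w$.

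\item For each buried $\beta_b$ in turn, replace $V_b$ in all samples by one lock of $0^k$. Fix all randomness other than the coins of this lock, including $\beta_b$ itself. Every other part of every sample is then constant, so the outcome is computed from the lock by a circuit of size $t+s+O(k)\leq3t\leq2^b/q(k^6)$. By Theorem~\ref{lockthm} the total cost is at most $(K+1)\epsilon$.

\item In the test sample, replace the lock of each active triple with $2^c>ws$, in turn, by a lock of $0^k$. Fix all randomness other than the coins of this lock. The training samples don't use those coins, so the weights are constant. The outcome is then computed from the lock by a circuit of size $s+O(k)\leq2s\leq2^c/q(k^6)$. The total cost is at most $(K+1)^3\epsilon$.

\item The rare and buried keys are now used only as keys for $F$. For each in turn, replace $F$ under that key by an independent random function. Fix all other randomness. This fixes every $\nu$, so the values needed from previously replaced functions are constants. The whole experiment is then an oracle circuit of size $(N+1)n\cdot\poly(k)+3t\leq R$. The total cost is at most $2(K+1)/R$.

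\item In each slot of the test sample that still involves $\kappa$, replace the locked message by an independent uniform string. By~\eqref{threeeq}, that message is masked by the value of a random function at $(\nu,g)$. Unless some training sample has the same $\nu$, this value is used nowhere else and the distribution does not change. The cost is at most $N2^{-k/2}\leq S^{-4}$.

\item The key $\kappa$ of the test sample is now used only for its body. Replace $F_\kappa$ by a random function. As in step 4, the cost is at most $1/R$.
\end{enumerate}

At the end the bit being guessed is uniform and independent of everything the learner sees. So in the original experiment the guess is correct with probability at most
\[
\frac12+\frac4w+(k+k^3)\epsilon+\frac{2k+1}{R}+S^{-4}\;\leq\;\frac12+\frac1{4k}
\]
for large $k$. By Lemma~\ref{guesslem}, each position in the body costs at least $1-1/k$ for every such $u$. By~\eqref{ueq} these $u$ have probability at least $L(wN,wt,ws)/n$. Summing over the $n-h$ positions gives a loss of at least $(1-1/k)L(wN,wt,ws)-w$.\qed

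\end{document}
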